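\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times,algorithm}
\usepackage[margin=30mm]{geometry}

\newtheorem{innerthm}{Theorem}
\newenvironment{thm}[1]{\renewcommand\theinnerthm{#1}\innerthm}{\endinnerthm}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\muv}{\boldsymbol{\mu}}
\newcommand{\mumin}{\mu_{\min}}
\newcommand{\Meff}{M_{\mathrm{eff}}}
\newcommand{\eff}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{The Exact Risk of One-Shot Sparse Normal Means Estimation\\ with Sublinear Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the estimation of a $K$-sparse vector in $\R^d$, with nonzero entries at least $\mumin$, from noisy copies held by $M$ machines. Each machine sends a single message to a fusion center. Amiraz, Krauthgamer and Nadler attained the oracle risk $K/M$ with two rounds of communication sublinear in $d$, and asked whether one round suffices. We determine the one-round minimax risk up to logarithmic factors, for every signal strength and every budget large enough to describe the vector. In a wide regime of sublinear messages we also determine its exact leading constant. There, a bit budget has the same effect as censoring: the risk is $(1+o(1))K/(M\eff(z))$, where $\eff(z)$ is the Fisher information of a Gaussian observation censored at an explicit level $z$. Consequently, for $\log d\ll M\ll d/(K\log d)$, one round with $o(d)$ bits in total attains the oracle risk if and only if $\mumin-\sqrt{2\log M}\to\infty$. We also obtain the exact efficiency near this threshold for smooth, strongly log-concave noise.
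\end{abstract}

\section{Introduction}

Large datasets are often stored on many machines, and moving them to one place may cost more than analyzing them. The simplest distributed schemes are one-shot: every machine sends one message, and a fusion center combines the messages into an estimate. For sparse high dimensional parameters, such schemes can match the centralized rate if each machine sends a full $d$-dimensional vector \cite{lee,battey}. In the worst case over sparse vectors, communication at least linear in $d$ is also necessary \cite{bgmnw,how}.

Amiraz, Krauthgamer and Nadler \cite{akn} observed that this worst case involves very weak signals. They studied the sparse normal means problem with a lower bound $\mumin$ on the nonzero entries. At signal-to-noise ratios (SNRs) too low for any single machine, they recovered the support with $o(d)$ bits in total. To estimate the vector itself they used a second round, in which the center announces the support and collects the relevant values. In their Remark 3 they asked whether a single sublinear round can attain near-oracle risk, and suggested that it can when the number of machines is logarithmic in $d$.

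Underlying this question is a more basic one: what is the best accuracy of a one-shot scheme, as a function of the budget and the signal strength? Our main contribution is to answer it. With $M$ machines, sparsity $K$ and a total of $B$ bits, we prove the following results.

First, whenever $B\ge CK\log d$, the minimax risk equals, up to logarithmic factors, $K/(1+\Meff)$ for an explicit effective number of machines $\Meff$. This quantity interpolates between the value $B/d$ of the worst case theory and the oracle value $M$.

Second, suppose that $K\log d\ll B/M\ll d$ and that there are enough machines to locate the support. Then we find the risk up to a factor $1+o(1)$. It is the Cram\'er--Rao bound of an experiment in which observations are seen only above a threshold. The lower bound holds for arbitrary encoders, so no form of vector quantization or sketching improves even the constant.

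Third, we settle the question of \cite{akn}. The oracle risk is attainable in one sublinear round exactly when
\[
\mumin-\sqrt{2\log M}\to\infty ,
\]
provided that $\log d\ll M\ll d/(K\log d)$. The threshold depends on the number of machines rather than on the dimension. At $\mumin=\sqrt{2\log M}$, the best efficiency is $\frac12+\frac1\pi$. For non-Gaussian noise, the threshold is given by a Kullback--Leibler divergence.

Two limitations should be noted. We do not determine the constant, or the logarithmic factors, outside the regime of the second result. In addition, our lower bounds concern the $\ell_2$ risk, and not the cost of support recovery alone.

\paragraph{Paper organization.}
Section \ref{sec:setup} defines the model. Section \ref{sec:algs} presents the algorithms and the matching lower bounds. Section \ref{sec:oracle} derives the threshold for the oracle risk and extends it to other noise distributions. Section \ref{sec:prev} discusses earlier work. The proofs are in the appendix.

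\paragraph{Notation.}
Logarithms are natural, $x_+=\max\{x,0\}$ and $\log_+x=(\log x)_+$. The standard normal density and distribution function are $\phi$ and $\Phi$, and $\Phi^c=1-\Phi$. All parameters may depend on $d$, which is large. We write $f\ll g$ if $f/g\to0$, and $f\simeq g$ if $f/g\to1$, as $d\to\infty$. Positive constants are denoted by $c,C$. For a measure $\nu$ we write $\nu(g)=\int g\,d\nu$.

\section{Problem setup and SNR regime}\label{sec:setup}

Machine $i\in[M]$ observes $x_{ij}=\mu_j+\xi_{ij}$ for $j\in[d]$, where the $\xi_{ij}$ are i.i.d.\ standard normal. As in \cite{akn}, the entries of $\muv$ are nonnegative and polynomially bounded. We fix $\gamma\ge1$, on which constants may depend, and let
\[
\Theta=\left\{\muv\in\R^d:\ \|\muv\|_0\le K,\ \ \mu_j\in\{0\}\cup[\mumin,d^\gamma]\text{ for all }j\right\}.
\]
Throughout, $1\le K\le d/2$, $M\le d^\gamma$ and $0\le\mumin\le d^\gamma-1$. These parameters are known.

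In a \emph{one-shot protocol}, all parties share randomness $\omega$ independent of the data. Machine $i$ sends a binary string $Y_i$, computed from its data, $\omega$ and private randomness. Given $\omega$, its possible messages form a prefix-free set. A machine that is not contacted always sends the empty string. The center outputs an estimate $\hat\muv$ based on $\omega,Y_1,\dots,Y_M$. The protocol has budget $B$ if $\E\sum_i|Y_i|\le B$ for every $\muv\in\Theta$. We study
\[
R^*=\inf\ \sup_{\muv\in\Theta}\E\|\hat\muv-\muv\|^2 ,
\]
where the infimum is over such protocols. The benchmark is the oracle risk $K/M$, obtained by averaging all the data on the true support.

Suppose that a machine reports only the coordinates above a threshold $t$. An entry of size $\theta$ is then observed when its noise exceeds $z=t-\theta$. The Fisher information of this censored observation is
\begin{equation}\label{eq:eff}
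\eff(z)=\Phi^c(z)+z\phi(z)+\frac{\phi(z)^2}{\Phi(z)} .
\end{equation}
Since $\eff'(z)=-\phi(z)(z+\phi(z)/\Phi(z))^2$, this function is Lipschitz and decreases from $\eff(-\infty)=1$ to $\eff(\infty)=0$. As $z\to\infty$, we have $\eff(z)\simeq z\phi(z)\simeq z^2\Phi^c(z)$.

A message of $b$ bits can list roughly the $b$ largest coordinates, which corresponds to $t\approx\sqrt{2\log(d/b)}$. This suggests that the relevant measure of SNR is the gap between $\mumin$ and $\sqrt{2\log(d/b)}$. The next section shows that this gap governs all one-shot protocols.

\section{Optimal one-shot algorithms for the sparse normal means problem}\label{sec:algs}

\subsection{Thresholding with values}

In Algorithm \ref{alg:list}, each machine reports its large coordinates together with their rounded values. The reported values are biased upwards. The center removes the bias by inverting the known mean of its statistic.

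\begin{algorithm}[h]
\caption{Thresholding with values, with threshold $a$ and step $\eps$}\label{alg:list}
\textbf{At each contacted machine $i$:}\\
Compute $k_{ij}=\lceil (x_{ij}-a)_+/\eps\rceil$ and send the pairs $(j,k_{ij})$ with $k_{ij}>0$.\\[4pt]
\textbf{At the fusion center:}\\
Let $\bar g_j$ be the average of $\eps k_{ij}$ over the contacted machines. Its mean is $\psi(\mu_j)$, where
\[
\psi(\theta)=\eps\sum_{l\ge0}\Phi^c(a+l\eps-\theta).
\]
If $j$ is selected, return $\hat\mu_j=\psi^{-1}(\bar g_j)$, and otherwise return $\hat\mu_j=0$. The selection rules are specified in the proofs.
\end{algorithm}

Define
\begin{equation}\label{eq:Meff}
N=\min\Big\{M,\frac BK\Big\},\qquad t_0=\sqrt{2\log_+\frac{dN}{B}},\qquad \Meff=N\,e^{-(t_0-\mumin)_+^2/2}.
\end{equation}

\begin{thm}{1.A}\label{thm:1A}
If $B\ge CK\log d$, then $\displaystyle R^*\le C\log^4d\cdot\frac{K}{1+\Meff}$.
\end{thm}

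\begin{thm}{1.B}\label{thm:1B}
For every $B>0$, $\displaystyle R^*\ge \frac{c}{\log^2d}\cdot\frac{K}{1+\Meff}$.
\end{thm}

At $\mumin=0$ we have $\Meff=\min\{M,B/d\}$, which recovers the worst case rate of \cite{bgmnw} up to logarithms. For positive $\mumin$, it pays to spread a fixed budget over more machines, but only up to $B/K$ of them. Beyond that point, a machine cannot tell an upward fluctuation of a weak entry from a typical observation of a stronger entry, and it cannot afford to report both.

For example, let $K=1$, $M\ge B$ and $\mumin=\sqrt{2r\log d}$ with $0<r<1$. Then $\Meff=Bd^{-(1-\sqrt r)^2}$. Thus the exponent $(1-\sqrt r)^2$, at which \cite{akn} recover the support, is also the optimal communication exponent for vanishing risk.

\subsection{The exact risk}

Let $\rho=B\log 2/(Md)$ be the budget in nats per machine and coordinate. For $\rho<1$, define $z$ and $t$ by
\begin{equation}\label{eq:z}
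\Phi^c(\mumin+z)\left(1+\tfrac12z_+^2\right)=\rho,\qquad t=\mumin+z .
\end{equation}
The solution is unique. Indeed, since $\phi(u)/\Phi^c(u)>u$, the left hand side decreases strictly in $z$ from $1$ to $0$.

\begin{thm}{2.A}\label{thm:2A}
Assume that $K\log d\ll B/M\ll d$ and that
\begin{equation}\label{eq:cond}
M\,\Phi^c(z)\min\{1,\mumin^2\}\gg\log d .
\end{equation}
Then $R^*\le(1+o(1))\,K/(M\eff(z))$. If $z\to-\infty$, then \eqref{eq:cond} may be replaced by $M\ge\log d$.
\end{thm}

\begin{thm}{2.B}\label{thm:2B}
Assume that $K\ll d$, $B/M\ll d$ and $M\Phi^c(z)\to\infty$. Then $R^*\ge(1-o(1))\,K/(M\eff(z))$.
\end{thm}

Under the assumptions of Theorem \ref{thm:2A} we therefore have
\begin{equation}\label{eq:main}
R^*\simeq\frac{K}{M\,\eff(z)} .
\end{equation}
Condition \eqref{eq:cond} ensures that each support index receives enough votes to be identified. Formula \eqref{eq:main} covers three regimes.
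\begin{itemize}
\item If $\mumin\sqrt{2\log(1/\rho)}\to s<\infty$, then $R^*\simeq e^{-s}Kd/(2B\log2)$.
\item If $B/M=d^\beta$ and $\mumin=\sqrt{2r\log d}$ with $0<r<1-\beta$, then the risk exceeds $K/M$ by a factor $d^{(\sqrt{1-\beta}-\sqrt r)^2+o(1)}$.
\item If $\sqrt{2\log(1/\rho)}-\mumin\to\zeta\in\R$, then the risk exceeds $K/M$ by the factor $1/\eff(\zeta)$.
\end{itemize}

When $z$ is bounded above, the messages of Algorithm \ref{alg:list} attain \eqref{eq:main}, provided that the center imputes the missing values appropriately. When $z\to\infty$, naming indices can be wasteful. An index costs about $t^2/2$ nats, whereas Eq.\ \eqref{eq:z} allots only about $z^2/2$. Algorithm \ref{alg:filter} achieves this saving by describing a random superset of the large coordinates. The false votes that it adds are much rarer than the true votes for a support index.

\begin{algorithm}[h]
\caption{Thresholding with a random superset, for $z\to\infty$}\label{alg:filter}
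\textbf{Shared randomness:} independent sets $F_{i,1},F_{i,2},\ldots\subseteq[d]$ for each machine $i$. Each set contains each index independently with probability $\alpha=\Phi^c(z)/z$.\\[4pt]
\textbf{At each machine $i$:}\\
Let $t'=t+\eps/t$. Send the first $l$ for which $F_{i,l}\supseteq\{j:x_{ij}>t'\}$. Also send the message of Algorithm \ref{alg:list} with $a=t+\eps$.\\[4pt]
\textbf{At the fusion center:}\\
Let $\bar v_j$ be the fraction of the chosen sets that contain $j$, and let $m(\theta)=\alpha+(1-\alpha)\Phi^c(t'-\theta)$.\\
If $\bar v_j\le (m(0)+m(\mumin))/2$, return $\hat\mu_j=0$.\\
Otherwise, return $\psi^{-1}(\bar g_j)$ if most machines have $k_{ij}>0$, and $m^{-1}(\bar v_j)$ if not.
\end{algorithm}

\begin{remark}\label{rem:exact}
Both lower bounds hold even if the support is revealed to the center after the messages are sent. Their proofs use vectors with fewer than $K$ nonzero entries only through the budget constraint. For messages of fixed length, they thus apply also to the exactly $K$-sparse model of \cite{akn}.
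\end{remark}

\section{Oracle risk with one round of sublinear communication}\label{sec:oracle}

\subsection{A sharp threshold}

We call the ratio of the oracle risk to $R^*$ the \emph{efficiency}.

\begin{corollary}\label{cor:thr}
Assume that $\log d\ll M\ll d/(K\log d)$ and that $\sqrt{2\log M}-\mumin\to\zeta\in[-\infty,\infty]$. Then for every budget $B=O(d)$ the efficiency is at most $\eff(\zeta)+o(1)$, and for some budget $B=o(d)$ it tends to $\eff(\zeta)$. If $\zeta=-\infty$, then $M\gg\log d$ may be replaced by $M\ge\log d$.
\end{corollary}

The last statement confirms the suggestion in \cite[Remark 3]{akn}. In the scaling $\mumin=\sqrt{2r\log d}$, one round in fact suffices up to $M=d^{r-o(1)}$ machines, and fails for polynomially more. The next corollary gives the cost of the oracle risk on both sides of the threshold.

\begin{corollary}\label{cor:cost}
Fix $r\in(0,1)$ and $c>0$. Let $\mumin=\sqrt{2r\log d}$, $K\le d^{1-c}$, $M\ge d^c$, and $B_0=M\max\{K,d^{1-r}\}$. If $R^*=O(K/M)$, then $B\ge B_0d^{-o(1)}$. Conversely, if $B\ge B_0d^{\delta}$ for a fixed $\delta>0$, then $R^*\le(1+o(1))K/M$.
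\end{corollary}

For comparison, let $K=1$ and $M=d^{m}$ with $(1-\sqrt r)^2<m<1$. The two-round scheme of \cite[Corollary 1]{akn} attains the oracle risk with $O(M\log d)$ bits. Hence a single round of feedback reduces the communication by a factor $d^{1-r-o(1)}$.

\subsection{Extension to log-concave noise}\label{sec:lc}

Suppose now that each machine holds $n$ observations of $\muv$. The noise coordinates are i.i.d.\ with a fixed known density $e^{-V}$, where $V''$ is Lipschitz and $0<c_1\le V''\le c_2$. Let $\xi$ have this density, and let $\mathcal F=\E V'(\xi)^2$ be its Fisher information. The oracle benchmark is now $K/(Mn\mathcal F)$. For $\mumin>0$, let $\ell(x)=V(x+\mumin)-V(x)$ and
\[
D=\E\,\ell(\xi),\qquad v=\Var\ell(\xi),\qquad \lambda_d=\operatorname{corr}\left(\ell(\xi),V'(\xi)\right).
\]
Thus $D$ is the Kullback--Leibler divergence of an observation of the weakest entry from pure noise. Finally, let
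\[
\eff_\lambda(z)=\lambda^2\eff(z)+(1-\lambda^2)\Phi^c(z).
\]

\begin{thm}{3}\label{thm:3}
Assume that $\log d\ll M\ll d/(K\log d)$ and $1\ll n\le d^\gamma$. Further assume that $\lambda_d\to\lambda$ and
\[
\frac{\log M-nD}{\sqrt{nv}}\to\zeta\in\R .
\]
Then for every budget $B=O(d)$ the efficiency is at most $\eff_\lambda(\zeta)+o(1)$, and for some budget $B=o(d)$ it tends to $\eff_\lambda(\zeta)$.
\end{thm}

The efficiency therefore drops from $1$ to $0$ as $\log M$ crosses $nD$, within a window of width $\sqrt{nv}$. For Gaussian noise, $\lambda=1$ and we recover Corollary \ref{cor:thr}. In the optimal scheme, a machine thresholds the likelihood ratio of each coordinate and reports its local maximum likelihood estimate.

\section{Relation to previous works}\label{sec:prev}

\subsection{Lower bounds on the $\ell_2$ risk}

Communication lower bounds for Gaussian means were proved in \cite{zdjw,gmn}, and for sparse means in \cite{bgmnw,how}. The latter take a supremum over all signal strengths, and so do not apply to the class $\Theta$ with large $\mumin$. For sparse product distributions on the cube, Acharya, Canonne, Sun and Tyagi \cite{acst} showed that interaction improves the worst case sample complexity by a logarithmic factor. They obtained a polynomial gap under block sparsity. Corollary \ref{cor:cost} shows that ordinary sparsity already produces a polynomial gap once the signal is strong. To our knowledge, neither the dependence of the one-shot risk on $\mumin$ nor its constant was known.

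Our lower bounds build on several known ideas. Combining the van Trees inequality with bounds on the Fisher information of messages follows Barnes, Han and \"Ozg\"ur \cite{bho}. The reduction to a single coordinate is a direct sum argument as in \cite{gmn,bgmnw}. Barnes and \"Ozg\"ur \cite{bo} bounded the Fisher information of a message by twice its mutual information with a Gaussian sample, both evaluated at the same parameter. Truncation, and the comparison of mutual informations under dominated measures, appear in \cite{bgmnw}.

In our problem, bits are spent on coordinates with mean $0$, while Fisher information is needed at mean $\mumin$. The new ingredients, Lemmas \ref{lem:censor} and \ref{lem:mask}, relate the two quantities at different parameters. The first does so with the sharp constant.

\subsection{Algorithms}

Thresholding followed by voting is the algorithm of \cite{akn}. Fonseca and Nadler \cite{fn} developed related two-round schemes for sparse regression. The censored Gaussian model goes back at least to Tobin \cite{tobin}, and censoring is a familiar way to save transmissions in sensor networks \cite{rwb,mg}. Describing a set by the first shared random set that contains it is a device of H\aa stad and Wigderson \cite{hw}. Our results show that a suitable combination of these tools is asymptotically optimal among all one-shot protocols.

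\appendix
\section{Proofs}

We use the following standard facts. For $s,u\ge0$,
\begin{equation}\label{eq:tail}
\Phi^c(u)\le e^{-u^2/2},\qquad \Phi^c(u+s)\le e^{-su}\Phi^c(u).
\end{equation}
In addition, $\Phi^c(u)\simeq\phi(u)/u$ as $u\to\infty$, and $-1<(\phi/\Phi)'<0$.

A finite measure on $\R^n$ is \emph{$\kappa$-log-concave} if it has a density $e^{-U}$ with $U(x)-\kappa\|x\|^2/2$ convex. Under a $\kappa$-log-concave probability measure, every $L$-Lipschitz function $g$ satisfies
\begin{equation}\label{eq:conc}
\log\E e^{s(g-\E g)}\le \frac{s^2L^2}{2\kappa}\qquad\text{for all }s\in\R .
\end{equation}
This follows from the logarithmic Sobolev inequality for such measures \cite{bl} by Herbst's argument.

\subsection{Auxiliary lemmas for the lower bounds}

Let $P_\theta$ be the law of the data that one machine holds on a coordinate with mean $\theta$, and let $S$ be its score. In the Gaussian model, $S=x-\theta$. In the model of Section \ref{sec:lc}, $S=\sum_{l\le n}V'(x_l-\theta)$. In both models $P_\theta$ is $\kappa$-log-concave and $S$ is $L$-Lipschitz, with $(\kappa,L)=(1,1)$ and $(c_1,c_2\sqrt n)$, respectively.

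A channel $W$ maps $x$ to a value $y$ in a countable set with probability $W_y(x)$. Let $I_\theta(W)$ be the mutual information between its input and output when the input has law $P_\theta$. The Fisher information of the output is
\[
J_\theta(W)=\sum_y\frac{P_\theta(SW_y)^2}{P_\theta(W_y)} .
\]

The first lemma reduces the problem to one coordinate. For $0<w\le1$, let $p_w(\theta)=\frac2w\sin^2(\pi(\theta-\mumin)/w)$ on $[\mumin,\mumin+w]$. This density has Fisher information $4\pi^2/w^2$.

\begin{lemma}\label{lem:red}
Let $\beta\in[0,1)$. Let $\theta$ have density $p_w$ with probability $1-\beta$, and otherwise equal a fixed point of $[\mumin,d^\gamma]$. For every protocol with budget $B$ and worst case risk $R$, there are random channels $W_1,\dots,W_M$, independent of $\theta$, such that
\begin{equation}\label{eq:budget}
\sum_i\E I_0(W_i)\le\frac{B\log2}{d-K+1},\qquad \sum_i\E I_\theta(W_i)\le\frac{B\log 2}{K},
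\end{equation}
and
\begin{equation}\label{eq:vt}
R\ge(1-\beta)K\left(\frac{4\pi^2}{w^2}+\int\sum_i\E J_s(W_i)\,p_w(s)\,ds\right)^{-1}.
\end{equation}
\end{lemma}

\begin{proof}
Draw distinct uniform indices $j_1,\dots,j_K$, and give them i.i.d.\ values $\theta_1,\dots,\theta_K$ with $\theta_1=\theta$. Condition on $\mathcal G=(\omega,j_1,\dots,j_K,\theta_2,\dots,\theta_K)$. The messages are then independent for each value of $\theta$. Moreover, $Y_i$ is the output of a channel $W_i$, determined by $\mathcal G$, applied to $x_{ij_1}$.

For any fixed mean vector and $\omega$, the coordinates are independent, so
\begin{equation}\label{eq:super}
\sum_jI(x_{ij};Y_i)\le H(Y_i)\le\log2\cdot\E|Y_i| .
\end{equation}
Apply this to the vector in $\Theta$ whose nonzero entries are $\theta_2,\dots,\theta_K$. Averaging over the $d-K+1$ choices of $j_1$ gives the first bound in \eqref{eq:budget}. Applying \eqref{eq:super} to the full vector gives the second bound, because the pairs $(j_k,\theta_k)$ are exchangeable.

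By exchangeability again, $R\ge K\,\E(\hat\mu_{j_1}-\theta)^2$. Condition on $\mathcal G$ and on $\theta$ being drawn from $p_w$. The van Trees inequality \cite{gl} states that the mean squared error is at least the reciprocal of the sum of the information of the prior and the prior average of the Fisher information. Here the Fisher information at $s$ is $\sum_iJ_s(W_i)$. Jensen's inequality over $\mathcal G$ yields \eqref{eq:vt}.
\end{proof}

\begin{lemma}\label{lem:basic}
Let $\nu$ be a $\kappa$-log-concave finite measure with $\nu\le TP_s$, and let $g$ be $L$-Lipschitz. Then
\[
\sum_y\frac{\nu(gW_y)^2}{\nu(W_y)}\le\frac{\nu(g)^2}{\nu(1)}+\frac{2L^2}{\kappa}\,T\,I_s(W).
\]
For an arbitrary finite measure $\nu$, the left hand side is at most $\nu(g^2)$.
\end{lemma}

\begin{proof}
Let $X$ have law $\nu/\nu(1)$, and let $Y$ be the output of $W$. The left hand side equals $\nu(1)\E[\E[g|Y]^2]$, which gives the last claim. By \eqref{eq:conc} and the variational formula for relative entropy,
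\[
(\E[g|Y=y]-\E g)^2\le\frac{2L^2}{\kappa}\,\mathrm{KL}(P_{X|Y=y}\,\|\,P_X).
\]
Hence $\E[\E[g|Y]^2]\le(\E g)^2+(2L^2/\kappa)I(X;Y)$. Let $Q$ be the law of the output under $P_s$. Since $I(X;Y)\le\E\,\mathrm{KL}(W(X)\|Q)$ and relative entropy is nonnegative,
\[
\nu(1)I(X;Y)\le\int\mathrm{KL}(W(x)\|Q)\,d\nu(x)\le T\,I_s(W).\qedhere
\]
\end{proof}

The next two lemmas split $P_\theta$ into two measures. Both use the inequality
\begin{equation}\label{eq:sub}
\frac{(a_1+a_2)^2}{b_1+b_2}\le\frac{a_1^2}{b_1}+\frac{a_2^2}{b_2},\qquad b_1,b_2>0,
\end{equation}
where terms of the form $0/0$ are omitted.

\begin{lemma}\label{lem:censor}
Let $T>0$ and $\nu=(P_\theta-TP_0)_+$. For every channel $W$,
\[
J_\theta(W)\le\frac{2L^2}{\kappa}\,T\,I_0(W)+\nu(S^2)+\frac{\nu(S)^2}{1-\nu(1)} .
\]
\end{lemma}

\begin{proof}
Write $P_\theta=\nu+\nu'$, where $\nu'=\min\{P_\theta,TP_0\}$. A maximum of convex functions is convex, so $\nu'$ is $\kappa$-log-concave. In addition, $\nu'\le TP_0$, $\nu'(1)=1-\nu(1)$ and $\nu'(S)=-\nu(S)$. Split $J_\theta(W)$ by \eqref{eq:sub}. Apply the first part of Lemma \ref{lem:basic} to $\nu'$ and the second part to $\nu$.
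\end{proof}

\begin{lemma}\label{lem:mask}
In the Gaussian model, for $0\le\theta\le s$ and every channel $W$,
\[
J_\theta(W)\le2\left(1+s^2/4\right)^2e^{-(s-\theta)^2/2}\left(e^{s^2/2}I_0(W)+\min\{1,I_s(W)\}\right).
\]
\end{lemma}

\begin{proof}
Let $q=e^{-(s-\theta)^2/2}$. Write $P_\theta=\nu_++\nu_-$, where $\nu_\pm$ has density
\[
e^{-U_\pm(x)}=\frac{\phi(x-\theta)}{1+e^{\pm s(x-s)}} .
\]
Then $1\le U_\pm''\le 1+s^2/4$. Since $\theta$ and $s-\theta$ lie in $[0,s]$,
\[
\frac{d\nu_+}{dP_0}=qe^{s^2/2}\frac{e^{\theta(x-s)}}{1+e^{s(x-s)}}\le qe^{s^2/2},\qquad
\frac{d\nu_-}{dP_s}=q\,\frac{e^{-(s-\theta)(x-s)}}{1+e^{-s(x-s)}}\le q .
\]
Differentiating the sum of the two densities in $x$ gives $S\,dP_\theta=U_+'\,d\nu_++U_-'\,d\nu_-$. Moreover, $\nu_\pm(U_\pm')=0$. Split $J_\theta(W)$ by \eqref{eq:sub}, and apply Lemma \ref{lem:basic} to $\nu_\pm$ with $g=U_\pm'$. This proves the bound with $I_s(W)$ in place of the minimum. Finally, integration by parts shows that the term of $\nu_-$ is also at most $\nu_-((U_-')^2)=\nu_-(U_-'')\le(1+s^2/4)q$.
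\end{proof}

\subsection{Auxiliary lemmas for the upper bounds}

All estimates are clipped to $[0,d^\gamma]$. An event is \emph{negligible} if its probability is $O(d^{-3\gamma-3})$. A union of $O(d)$ negligible events contributes $o(1/M)$ to the risk, and will be ignored.

Let $\bar g$ be the average of $M'$ i.i.d.\ copies of a statistic $g$, whose mean $\psi(\theta)$ increases on a closed interval $\mathcal D$. \emph{Inverting on $\mathcal D$} means choosing $\hat\theta\in\mathcal D$ to minimize $|\psi(\hat\theta)-\bar g|$. If $\theta\in\mathcal D$, then $|\psi(\hat\theta)-\psi(\theta)|\le|\bar g-\psi(\theta)|$, and so
\begin{equation}\label{eq:inv}
\E(\hat\theta-\theta)^2\le\frac{\Var_\theta g}{M'\inf_{\mathcal D}(\psi')^2}.
\end{equation}
In Algorithm \ref{alg:list}, $g=\eps k$ is within $\eps$ of $(x-a)_+$. Also, $\psi'$ is a Riemann sum of $\phi$, whose total variation is less than $1$. Therefore
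\begin{equation}\label{eq:psi}
\Var_\theta g\le(1+\eps)^2,\qquad\psi'(\theta)\ge\Phi^c(a-\theta)-\eps .
\end{equation}

\begin{lemma}\label{lem:code}
Suppose that a machine lists some indices $j$, each with an integer $k_j$. Assume that every non-support index is listed with probability at most $p\le1/2$ and has $\E|k_j|=O(1)$. Assume that every support index has $\E|k_j|\le d^{O(1)}$. Then the list has a prefix-free encoding of expected length $O(K\log d+dp\log(1/p))$.
\end{lemma}

\begin{proof}
An integer $k$ has a prefix-free code of length $O(\log(2+|k|))$ \cite{elias}. Encode the size $s$ of the list, the gaps between its indices, and the attached integers. The first two parts take $O(1+s\log(ed/s))$ bits. The function $s\log(ed/s)$ is concave and increasing on $[0,d]$, and $\E s\le K+dp$. By Jensen's inequality, the expected cost of an attached integer is $O(p\log(1/p))$ for a non-support index and $O(\log d)$ for a support index.
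\end{proof}

The last lemma describes the fusion rule near the threshold. Let $(Z,G)$ be jointly normal, with standard marginals and correlation $\lambda\in(0,1]$.

\begin{lemma}\label{lem:fuse}
Fix $\zeta\in\R$ and a small $\eps>0$, and let $u(h)=\zeta+\eps-\lambda h$. Reparametrize $\theta\ge\mumin$ affinely by $h\ge0$, and let $Z_d$ be the score for $h$. Suppose that each machine computes a number $y$, and either reports it or does not. Assume that $\E Z_d^4=O(1)$, and that along every sequence $h_d\to h\in[0,\infty]$:
\begin{enumerate}
\item[(i)] $(Z_d,\one\{\text{report}\})$ converges in law to $(Z,\one\{G>u(h)\})$;
\item[(ii)] $|y-h_d-Z_d|\le\eps+r_d$, where $\E r_d^2\to0$;
\item[(iii)] the probability of not reporting is at most $Ce^{-ch_d^2}$.
\end{enumerate}
If $M\gg\log d$, then there is an estimator of $h$ whose mean squared error, outside a negligible event, is at most $(1+O(\eps)+o(1))/(M\eff_\lambda(\zeta))$, uniformly in $h\ge0$.
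\end{lemma}

\begin{proof}
Convergence along all sequences in $[0,\infty]$ makes the limits below uniform in $h$.

We first compute a pilot estimate $\tilde h\ge0$ from $\lceil\eps M\rceil$ machines. By (i), the reporting probability is $\Phi^c(u(h))+o(1)$. If at most a fraction $1-\eps$ of these machines report, obtain $\tilde h$ by inverting $h\mapsto\Phi^c(u(h))$ at the observed fraction. The inverse is uniformly continuous away from $1$, so Hoeffding's inequality gives $|\tilde h-h|\le\eps$. Otherwise, let $\tilde h$ be the positive part of the median of the reported values. By (i) and (ii), each of the events $y\le h-8\eps$ and $y\ge h+8\eps$ has probability at most $\frac12-2\eps$. By Hoeffding's inequality, each occurs for less than half of the reporting machines. In both cases, $|\tilde h-h|\le8\eps$ outside a negligible event. We condition on such a value $\tilde h$.

Define the imputation function
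\[
\iota(h)=h-\lambda\,\frac{\phi(u(h))}{\Phi(u(h))},
\]
which is $1$-Lipschitz. For each remaining machine, let $g=y$ if it reports and $g=\iota(\tilde h)$ otherwise. Let $\mathcal D$ be the set of $h'\ge0$ within $8\eps$ of $\tilde h$. By (ii), under any $h'\in\mathcal D$ the variable $g-h'$ is within $O(\eps)+o(1)$ in $L^2$ of
\[
Z_d^*=Z_d\one\{\text{report}\}+(\iota(h')-h')\one\{\text{no report}\}.
\]
We have $|\iota(h')-h'|=O(1+h')$. By (iii), $Z_d^*$ therefore has a bounded fourth moment, and its second term vanishes in $L^2$ as $h'\to\infty$. For $u=u(h')$,
\[
\E[Z\,|\,G\le u]=\iota(h')-h',\qquad \E[Z^2\one\{G>u\}]=\Phi^c(u)+\lambda^2u\phi(u).
\]
Hence (i) implies that both $\E(Z_d^*)^2$ and $\E[Z_d^*Z_d]$ equal $\eff_\lambda(u(h'))+o(1)$.

The derivative of $\E_{h'}g$ in $h'$ is $\E_{h'}[(g-h')Z_d]$. Since $\eff_\lambda$ is Lipschitz, this derivative equals $\eff_\lambda(u(h))+O(\eps)+o(1)$ throughout $\mathcal D$. The variance of $g$ under $h$ is at most the same expression. Invert on $\mathcal D$ and apply \eqref{eq:inv}. The claim follows because $\eff_\lambda(u(h))\ge\eff_\lambda(\zeta+\eps)>0$.
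\end{proof}

\subsection{Proof of Theorem 1}

Note that $t_0\le\sqrt{2\log d}$, since $N\le B$.

\paragraph{Proof of Theorem \ref{thm:1A}.}
Suppose first that $\Meff\le C_0\log^3d$, where $C_0$ is a large constant. Contact one machine, with $a=\sqrt{2\log d}$ and $\eps=1$. Output $a+k_{1j}$ for the listed indices and $0$ elsewhere. By Lemma \ref{lem:code}, the cost is $O(K\log d)$. The error on a support index is at most $a+1+|\xi_{1j}|$. The other indices contribute at most $d\,\E[(\xi+1)^2\one\{\xi>a\}]=O(\log d)$. Thus the risk is $O(K\log d)$, as required.

Otherwise, contact $N'=\lfloor N/(C_1\log d)\rfloor$ machines, with $a=t_0$ and $\eps=1$. Both $K$ and $d\Phi^c(t_0)$ are at most $B/N$. By Lemma \ref{lem:code}, the budget is met if $C_1$ is large.

Let $q(\theta)=e^{-(t_0-\theta)_+^2/2}$. Keeping the largest term of $\psi'(\theta)=\sum_l\phi(t_0+l-\theta)$ gives $\psi'\ge cq$. For $\theta\le t_0$ and integers $l\ge0$, we have $\Pr_\theta[k>l]\le q(\theta)e^{-l^2/2}$. For $\theta>t_0$, we have $|k-(\theta-t_0)|\le|\xi|+1$. In both cases, $\E|k-\E k|^l\le l!\,C^lq(\theta)$ for all $l\ge2$. Since $N'q(\mumin)\ge\log d$, Bernstein's inequality shows that outside a negligible event,
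\[
|\bar g_j-\psi(\mu_j)|\le\Delta(\max\{\mu_j,\mumin\}),\qquad\text{where }\ \Delta(\theta)=C_2\sqrt{q(\theta)\log d/N'} .
\]
Select $j$ if $\bar g_j>\psi(0)+\Delta(\mumin)$, and then invert on $[0,d^\gamma]$. No non-support index is selected.

Let $\delta=C_3\sqrt{\log d/(N'q(\mumin))}$, so that $\delta^2=O(\log^2d/\Meff)$. If $C_0$ is large, then $\delta(1+t_0)\le1$, and hence $q(\theta-\delta)\ge e^{-2}q(\theta)$ for $\theta\ge0$. For a large $C_3$ and every $\theta\ge\mumin$, it follows that
\[
\min\{\psi(\theta+\delta)-\psi(\theta),\ \psi(\theta)-\psi(\theta-\delta)\}>2\Delta(\theta).
\]
Thus a selected support index has error at most $\delta$. An unselected one satisfies $\psi(\mu_j)\le\psi(0)+2\Delta(\mu_j)$, which forces $\mu_j<\delta$. The risk is at most $K\delta^2+o(1/M)$. \qed

\paragraph{Proof of Theorem \ref{thm:1B}.}
Let $w=1/\sqrt{\log d}$. By \eqref{eq:vt}, it suffices to bound the integrated Fisher information by $C\Meff\log^2d$.

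If $t_0<\mumin+w$, then $\Meff\ge cN$. Use Lemma \ref{lem:red} with $\beta=0$. Lemma \ref{lem:basic} with $\nu=P_\theta$ gives $J_\theta\le\min\{1,2I_\theta\}$. By \eqref{eq:budget}, the integrated information is at most $\min\{M,2B/K\}\le2N$.

If $t_0\ge\mumin+w$, use Lemma \ref{lem:red} with $\beta=1/2$ and the fixed point $t_0$. By \eqref{eq:budget} and $e^{t_0^2/2}=dN/B$,
\[
e^{t_0^2/2}\sum_i\E I_0(W_i)\le2N,\qquad\sum_i\E\min\{1,I_{t_0}(W_i)\}\le\min\{M,2B/K\}\le2N .
\]
For $\theta\in[\mumin,\mumin+w]$ we have $e^{-(t_0-\theta)^2/2}\le e^{t_0w}e^{-(t_0-\mumin)^2/2}$, and $t_0w\le\sqrt2$. Lemma \ref{lem:mask} with $s=t_0$ now gives the required bound. \qed

\subsection{Proof of Theorem 2}

By passing to subsequences, we may assume that $z\to\zeta\in[-\infty,\infty]$. Since $\Phi^c(t)\le\rho\to0$, we have $t\to\infty$. Note also that $z\le t$.

\paragraph{Proof of Theorem \ref{thm:2A}.}
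Here $\rho\ge1/d$, so $t=O(\sqrt{\log d})$. Fix a small $\eps>0$. It suffices to attain the claimed risk up to a factor $1+O(\eps)+o(1)$. Every machine sends the message of Algorithm \ref{alg:list} with $a=t+\eps$. By \eqref{eq:tail}, $\Phi^c(a)\le\rho e^{-\eps t}$. By Lemma \ref{lem:code}, the expected length of this message is
\[
O(K\log d+d\rho\,t^2e^{-\eps t})=o(B/M).
\]

\emph{Case 1: $\zeta=-\infty$.}
Select the indices listed by most machines. A support index is listed with probability $1-o(1)$, and any other index with probability $o(1)$. An index is thus misclassified with probability $(o(1))^{M/2}$, which is negligible for $M\ge\log d$. Invert $\psi$ on $[\mumin,d^\gamma]$. By \eqref{eq:inv} and \eqref{eq:psi}, the error per support index is at most $(1+O(\eps)+o(1))/M$.

\emph{Case 2: $\zeta\in\R$.}
Select the indices listed by at least $\Phi^c(\zeta+\eps)M/2$ machines. Since $M\gg\log d$, misclassification is negligible. Apply Lemma \ref{lem:fuse} with $\lambda=1$, $h=\theta-\mumin$ and $y=a+\eps\lceil(x-a)/\eps\rceil-\mumin$. Its assumptions hold because $Z_d=\xi$, and a machine reports exactly when $\xi>z+\eps-h$.

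\emph{Case 3: $\zeta=\infty$.}
We use Algorithm \ref{alg:filter}, and begin with its cost. If $s$ coordinates exceed $t'$, then the index $l$ is geometric with mean $\alpha^{-s}$. We have $\log(1/\alpha)\simeq z^2/2$ and $\Phi^c(t')\le e^{-\eps}\Phi^c(t)$. By Jensen's inequality and \eqref{eq:z},
\[
\E\log_2l\le\left(K+d\Phi^c(t')\right)\log_2(1/\alpha)\le(e^{-\eps}+o(1))B/M .
\]
The integer $l$ has a prefix-free code of length at most $\log_2l+2\log_2(1+\log_2l)+1$ \cite{elias}. Hence the budget is met.

Given the data, the chosen set contains the coordinates above $t'$, and every other coordinate with probability $\alpha$. Therefore $M\bar v_j$ is binomial with parameters $M$ and $m(\mu_j)$. Let $z'=z+\eps/t$. Since $z\le t$,
\begin{equation}\label{eq:zprime}
\phi(z')\ge e^{-\eps-o(1)}\phi(z),\qquad \Phi^c(z')\ge c\,\Phi^c(z)\gg\alpha .
\end{equation}
By \eqref{eq:tail}, $m(\mumin)-m(0)\ge c\,m(\mumin)\min\{1,\mumin\}$. Bernstein's inequality and \eqref{eq:cond} show that misclassification is negligible at the values $0$ and $\mumin$. By stochastic monotonicity, the same holds at all larger values.

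Consider a support index with value $\theta$. Outside a negligible event, the center inverts $\psi$ only if $\theta\ge a-1$, and inverts $m$ only if $\theta\le a+1$. We invert $\psi$ on $[a-1,d^\gamma]$. By \eqref{eq:inv} and \eqref{eq:psi}, this contributes $O(1/M)=o(1/(M\eff(z)))$ to the error.

It remains to analyze the inversion of $m$, for $u=t'-\theta\in[-2,z']$. Uniformly in this range, $m(\theta)\simeq\Phi^c(u)$ and $Mm(\theta)\gg\log d$. Thus $\bar v_j\simeq m(\theta)$ outside a negligible event. The point $\hat u=t'-m^{-1}(\bar v_j)$ then exists and satisfies $\Phi^c(\hat u)\simeq\Phi^c(u)$. Since $\phi(x)/\Phi^c(x)\ge c(1+|x|)$ for $x\ge-3$, we get $|\hat u-u|(1+|u|)\to0$. So $\phi$ equals $(1+o(1))\phi(u)$ between $u$ and $\hat u$. By the mean value theorem, the mean squared error is at most
\[
(1+o(1))\frac{\Var\bar v_j}{\phi(u)^2}\le(1+o(1))\frac{\Phi^c(u)}{M\phi(u)^2}.
\]
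The function $\Phi^c(u)/\phi(u)^2$ is continuous, and it is asymptotic to $1/(u\phi(u))$, which increases to infinity. Its maximum on $[-2,z']$ is therefore $(1+o(1))/(z'\phi(z'))$. By \eqref{eq:zprime}, this is at most $(e^\eps+o(1))/\eff(z)$. \qed

\paragraph{Proof of Theorem \ref{thm:2B}.}
Let $w=(M\Phi^c(z))^{-1/4}/(1+z_+)$. Then $w(1+z_+)\to0$. Since $\eff(z)\ge c(1+z_+)^2\Phi^c(z)$, also $w^{-2}\ll M\eff(z)$. Apply Lemma \ref{lem:red} with $\beta=0$. It suffices to show that, uniformly in $\theta\in(\mumin,\mumin+w]$,
\[
\bar J_\theta:=\frac1M\sum_i\E J_\theta(W_i)\le(1+o(1))\eff(z).
\]
If $\zeta=-\infty$, this holds because $J_\theta\le1$.

Otherwise, let $u=t-\theta=z-O(w)$, and let $T=\phi(u)/\phi(t)$ be the value of $dP_\theta/dP_0$ at $t$. The measure $\nu=(P_\theta-TP_0)_+$ is supported on $x>t$. In the variable $S=x-\theta$, its density is $\phi(S)(1-e^{-\theta(S-u)})_+$. By Lemma \ref{lem:censor}, \eqref{eq:budget} and \eqref{eq:z},
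\begin{equation}\label{eq:Jbar}
\bar J_\theta\le(1+o(1))(2+z_+^2)\,T\Phi^c(t)+\nu(S^2)+\frac{\nu(S)^2}{1-\nu(1)} .
\end{equation}

Suppose that $\zeta\in\R$. Then $T\Phi^c(t)=O(1/t)\to0$ and $\theta\to\infty$. By dominated convergence,
\[
\nu(1)\to\Phi^c(\zeta),\qquad\nu(S)\to\phi(\zeta),\qquad\nu(S^2)\to\Phi^c(\zeta)+\zeta\phi(\zeta).
\]
So the right hand side of \eqref{eq:Jbar} tends to $\eff(\zeta)$.

Suppose that $\zeta=\infty$. On the support of $\nu$ we have $S>u>0$. Hence
\[
\nu(S^2)\le\Phi^c(u)+u\phi(u)-u^2\,T\Phi^c(t),\qquad \frac{\nu(S)^2}{1-\nu(1)}\le\frac{\phi(u)^2}{\Phi(u)} .
\]
The negative term cancels the first term of \eqref{eq:Jbar} to leading order, and we obtain
\[
\bar J_\theta\le\eff(u)+o(z^2)\,T\Phi^c(t).
\]
Finally, $T\Phi^c(t)\le\Phi^c(u)$ because $\nu(1)\ge0$. Since $wz\to0$, we have $z^2\Phi^c(u)\simeq\eff(u)\simeq\eff(z)$. \qed

\subsection{Proofs of Corollaries \ref{cor:thr} and \ref{cor:cost}}

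\paragraph{Proof of Corollary \ref{cor:thr}.}
Suppose that $\zeta<\infty$, and let $B=\eta d$. Take either a constant $\eta$, or $\eta\to0$ so slowly that $\eta\gg KM\log d/d$ and $\log(1/\eta)\ll\sqrt{\log M}$. Then $\log(1/\rho)=\log M+o(\sqrt{\log M})$. For every fixed $\delta>0$,
\[
\Phi^c\big(\sqrt{2\log M}\pm\delta\big)=M^{-1}e^{\mp(\delta+o(1))\sqrt{2\log M}} .
\]
At these two thresholds, the factor $1+z_+^2/2$ in \eqref{eq:z} is bounded. Thus $t=\sqrt{2\log M}+o(1)$ and $z\to\zeta$. Theorems \ref{thm:2A} and \ref{thm:2B} give both claims, as $R^*$ is nonincreasing in $B$.

Suppose that $\zeta=\infty$. The risk $R^*$ is also nonincreasing in $\mumin$. Raising $\mumin$ to $\sqrt{2\log M}-A$ bounds the efficiency by $\eff(A)+o(1)$, for every fixed $A$. \qed

\paragraph{Proof of Corollary \ref{cor:cost}.}
If $R^*=O(K/M)$, then Theorem \ref{thm:1B} gives $\Meff\ge cM/\log^2d$. Hence $B/K\ge N\ge cM/\log^2d$ and $t_0\le\mumin+O(\sqrt{\log\log d})$. The last bound yields $dN/B\le d^{r+o(1)}$, which proves the first claim.

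For the converse, we may take $B=B_0d^\delta$ with $\delta$ so small that $B/M\ll d$. For every fixed $A$ we have $\Phi^c(\mumin-A)=d^{-r+o(1)}<\rho$. So $z\to-\infty$, and Theorem \ref{thm:2A} applies. \qed

\subsection{Proof of Theorem \ref{thm:3}}

The assumptions on $V$ give $c_1\mumin\le\ell'\le c_2\mumin$ and $|\ell''|\le C\mumin$. Together with $\E V'(\xi)=0$, they imply that $D$ and $v$ are of order $\mumin^2$. Since $\log M=nD+O(\sqrt{nv})\to\infty$, we get $nv\to\infty$ and $\log M=O(nv)$. Integration by parts gives $\mathcal F=\E V''(\xi)$ and $\lambda_d=\E\ell'(\xi)/\sqrt{\mathcal Fv}\ge c$.

Let $\xi_1,\dots,\xi_n$ be the noise on one coordinate of one machine, and define
\[
Z_d=\frac{\sum_lV'(\xi_l)}{\sqrt{n\mathcal F}},\qquad G_d=\frac{\sum_l\ell(\xi_l)-nD}{\sqrt{nv}} .
\]
By \eqref{eq:conc}, both are sub-Gaussian with a bounded parameter. By Lyapunov's central limit theorem, $(Z_d,G_d)$ converges in law to the pair $(Z,G)$ of Lemma \ref{lem:fuse}.

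\paragraph{Lower bound.}
Apply Lemma \ref{lem:red} with $\beta=0$ and $w=M^{-1/4}n^{-1/2}$, so that $w^{-2}\ll Mn$. Let $\theta\in[\mumin,\mumin+w]$. Under $P_\theta$,
\[
\log\frac{dP_\theta}{dP_0}=\sum_l\left(V(\xi_l+\theta)-V(\xi_l)\right).
\]
This differs from $\sum_l\ell(\xi_l)$ by at most $w|S|+c_2nw(\mumin+w)$, which is $o(\sqrt{nv})$ in probability. Take $T=Me^{-(nv)^{1/4}}$ in Lemma \ref{lem:censor}. Then $d\nu/dP_\theta=(1-T\,dP_0/dP_\theta)_+$ differs from $\one\{G_d>\zeta\}$ by $o(1)$ in probability. As $S=\sqrt{n\mathcal F}Z_d$, uniform integrability gives
\[
\frac1{n\mathcal F}\left(\nu(S^2)+\frac{\nu(S)^2}{1-\nu(1)}\right)\to\E[Z^2\one\{G>\zeta\}]+\frac{\lambda^2\phi(\zeta)^2}{\Phi(\zeta)}=\eff_\lambda(\zeta),
\]
uniformly in $\theta$. For $B=O(d)$, the remaining term of Lemma \ref{lem:censor} has average $O(nT/M)=o(n)$ over the machines, by \eqref{eq:budget}. The claim follows from \eqref{eq:vt}.

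\paragraph{Upper bound.}
Fix a small $\eps>0$, and let $\tau=\log M+\eps\sqrt{nv}$. A machine lists a coordinate if its log-likelihood ratio $\Lambda=\sum_l(V(x_l)-V(x_l-\mumin))$ exceeds $\tau$. It attaches the integer $k=\lceil\sqrt{n\mathcal F}\hat\theta/\eps\rceil$, where $\hat\theta$ solves $\sum_lV'(x_l-\hat\theta)=0$. We verify the assumptions of Lemma \ref{lem:fuse} with
\[
h=\sqrt{n\mathcal F}(\theta-\mumin),\qquad y=\eps k-\sqrt{n\mathcal F}\mumin .
\]

By the mean value theorem, $\sum_lV'(\xi_l)=nH(\hat\theta-\theta)$, where $H\in[c_1,c_2]$ and $|H-\frac1n\sum_lV''(\xi_l)|\le C|\hat\theta-\theta|$. Hence $H\to\mathcal F$ in probability, and $\sqrt{n\mathcal F}(\hat\theta-\theta)=Z_d\mathcal F/H$. This proves (ii).

Under $P_\theta$, we have $\Lambda=\sum_l\ell(\xi_l+h/\sqrt{n\mathcal F})$. For bounded $h$, Taylor's theorem and the law of large numbers give
\[
\frac{\Lambda-nD}{\sqrt{nv}}=G_d+\lambda h+o(1)\quad\text{in probability}.
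\]
For all $h\ge0$, the left hand side is at least $G_d+ch$, because $\ell'\ge c_1\mumin$. These two facts prove (i) and (iii).

By Markov's inequality, a non-support index is listed with probability at most $e^{-\tau}\to0$. So the support can be selected as in Case 2 of Theorem \ref{thm:2A}. By Lemma \ref{lem:fuse}, the risk is at most $(1+O(\eps)+o(1))K/(Mn\mathcal F\eff_\lambda(\zeta))$. By Lemma \ref{lem:code} and $\tau=O(nv)$, the total cost is
\[
O\big(KM\log d+d\,\tau e^{-\eps\sqrt{nv}}\big)=o(d).
\]
Letting $\eps\to0$ sufficiently slowly completes the proof. \qed

\end{document}
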